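\documentclass[a4paper,12pt]{article}
\usepackage{mathtools,amssymb,amsthm,bm,url}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{step}{Step}
\numberwithin{equation}{section}
\newcommand{\tx}{\tilde{x}}
\newcommand{\tX}{\tilde{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\Lam}[1]{\Lambda_n^{(#1)}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{A short proof of asymptotic normality for varying coefficient models in tail index regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Momoki and Yoshida stated a central limit theorem for the local constant estimator of the coefficient functions in tail index regression. We give a short proof of a corrected form of this theorem. The main observation is that their weak law for the weighted Gram matrix implies one bound that controls the score, the Hessian and the linearization error together. No higher moments of the standardized covariates are needed, and the Gram matrix may degenerate. The correction is unavoidable, as we show by counterexamples: the original centering omits part of the smoothing bias, and the original conditions do not control a remainder term. After making the necessary kind of regularity explicit, we obtain the correct centering and determine exactly when the original one is valid.
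\end{abstract}

\noindent{\it Asymptotic normality, Design bias, Extreme value theory, Tail index regression, Varying coefficient model}

\section{Introduction}\label{sec1}

Risk assessment in insurance, finance and hydrology depends on how quickly the upper tail of a distribution decays. For a Pareto-type distribution, $1-F(y)=y^{-1/\gamma}\cL(y)$ with $\cL$ slowly varying, the decay is governed by the extreme value index $\gamma>0$, whose classical estimator is due to Hill (1975). Tail index regression lets $\gamma$ depend on covariates. Wang and Tsai (2009) took $\log\gamma$ to be linear, and Goegebeur et al.\ (2014) used kernel smoothing. Ma et al.\ (2019) adopted the varying coefficient model of Hastie and Tibshirani (1993), which lies between the two.

Momoki and Yoshida (2022), hereafter MY, studied the local constant estimator in the last model. Their main limit theorem, to which their whole Appendix is devoted, is its asymptotic normality (their Theorem 3). That theorem is our subject. Their tests also use a Gumbel limit, taken from a lemma of Fan and Zhang (2000), which we do not treat.

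The proof in MY splits the score into two sums and evaluates their means. It then computes the variance of the score and the mean and variance of the Hessian, establishes a rate of convergence, and finally expands the likelihood equation. Two recent proofs cover parametric models, where there is no smoothing bias. Yang (2026) showed that the Gram matrix of the exceedances typically degenerates. He proved normality for exact Pareto tails by a convexity argument (see Hjort and Pollard 1993), assuming fourth moments and a rate for the smallest eigenvalue. Peng et al.\ (2026) treated the Hall class by expanding around a pseudo-true parameter.

In this study, we replace the separate estimates for the score, the Hessian and the remainder by a single bound, (\ref{A6}) below. A Laplace transform argument extracts it from the weak law that MY already assume. One contraction argument then gives the existence, rate and linearization of the estimator, and all the bias terms come from one scalar expansion.

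The theorem cannot be proved exactly as printed in MY, because in that form it is false. We keep its model, estimator, normalization and limit law, correct its centering, and add conditions (D.1)--(D.3), which make precise the assumptions used inside the original proof. Under these conditions, our result contains every case in which the printed conclusion is true. It also covers bandwidths for which the standardized bias diverges.

Section \ref{sec2} recalls the model and the estimator. Section \ref{sec3} states the conditions and results. Section \ref{sec4} checks the added conditions in standard settings and gives the counterexamples. The proofs are in the Appendix.

\section{Model and method}\label{sec2}

\subsection{Varying coefficient model}

Let $(Y_i,X_i,T_i)$, $i=1,\ldots,n$, be independent copies of a random vector $(Y,X,T)$ that has a density on $(0,\infty)\times\mathbb{R}^p\times\mathbb{R}^q$. Write $\tx=(1,x^\top)^\top$. The conditional distribution of $Y$ given $(X,T)=(x,\tau)$ belongs to the class of Hall (1982):
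\begin{gather}
1-F(y\mid x,\tau)=y^{-1/\gamma}\cL(y),\qquad \cL(y)=c_0+c_1y^{-\beta}+o(y^{-\beta}),\label{hall}\\
\log\gamma(x,\tau)^{-1}=\tx^\top\theta(\tau).
\end{gather}
Here $\gamma$, $\cL$, $c_0>0$, $c_1$ and $\beta>0$ depend on $(x,\tau)$, and we often suppress these arguments.

\subsection{Local constant estimator}

Fix a point $t$ at which the density $f_T$ of $T$ is positive. Take thresholds $\omega_n\to\infty$, a kernel $K$, and bandwidths $H_n=\mathrm{diag}(h_{n1},\ldots,h_{nq})$ with $h_n=\max_kh_{nk}\to0$. The estimator $\widehat\theta(t)$ minimizes
\begin{equation}
L_n(\theta)=\sum_{i=1}^n\Bigl\{e^{\tX_i^\top\theta}\log\frac{Y_i}{\omega_n}-\tX_i^\top\theta\Bigr\}I(Y_i>\omega_n)K(U_i),\label{obj}
\end{equation}
where $U=H_n^{-1}(t-T)$. A subscript $i$ always marks the copy computed from the $i$th observation. Every limit statement about $\widehat\theta(t)$ includes the assertion that it exists with probability tending to one.

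\section{Asymptotic properties}\label{sec3}

\subsection{Conditions}

As in MY, let
\[
n_0=n\det(H_n)f_T(t)P(Y>\omega_n\mid T=t),\qquad \Sigma_n=E[\tX\tX^\top\mid T=t,Y>\omega_n].
\]
Put $A_n=n_0\Sigma_n$, $z=A_n^{-1/2}\tx$ and $Z=A_n^{-1/2}\tX$. With $f_{X,T}$ the density of $(X,T)$, define
\[
\pi_n(x,\tau)=f_{X,T}(x,\tau)\{1-F(\omega_n\mid x,\tau)\},\qquad \dd Q_n(x)=n\det(H_n)\pi_n(x,t)\dd x.
\]
The measure $Q_n$ is $n_0$ times the law of $X$ given $T=t$ and $Y>\omega_n$. Hence
\begin{equation}
\int zz^\top\dd Q_n=\Id,\label{iso}
\end{equation}
the identity matrix of order $p+1$. The departure from an exact Pareto tail is measured by
\[
B_n(x,\tau)=\frac{c_1\gamma\beta}{1+\gamma\beta}\,\frac{\omega_n^{-\beta}}{\cL(\omega_n)},\qquad
\varepsilon_n(x,\tau)=(1+|c_1|)\frac{\omega_n^{-\beta}}{\cL(\omega_n)}\ \ge|B_n(x,\tau)|.
\]
We write $|\cdot|$ for the Euclidean and operator norms.

\begin{itemize}
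\item[(C.1)] $K$ is continuous with compact support $S$, $\int K(u)\dd u=1$ and $\int uK(u)\dd u=0$.
\item[(C.2)] $\theta(\cdot)$ is twice continuously differentiable.
\item[(C.3)] $n_0\to\infty$ and $\sum_{i=1}^nZ_iZ_i^\top I(Y_i>\omega_n)K(U_i)\xrightarrow{P}\Id$.
\item[(C.4)] $\sup_{x,\tau}y^\beta|\cL(y)-c_0-c_1y^{-\beta}|\to0$ as $y\to\infty$.
\item[(C.5)] $\int zB_n(x,t)\dd Q_n\to b$ for some $b\ne0$.
\end{itemize}
These are the five conditions of MY in our notation, except that (C.1) and (C.2) are slightly weaker and (C.3) and (C.5) are imposed only at $t$. With $W_n=t-H_nS$ denoting the smoothing window, we add the following.

\begin{itemize}
\item[(D.1)] $L_n$ is convex with probability tending to one.
\item[(D.2)] There are sets $\cX_n\subset\mathbb{R}^p$ such that $nP(X\notin\cX_n,T\in W_n,Y>\omega_n)\to0$ and, uniformly in $(x,\tau)\in\cX_n\times W_n$,
\begin{gather*}
h_n|\tx|\to0,\qquad \varepsilon_n(x,\tau)\to0,\qquad \pi_n(x,\tau)=\pi_n(x,t)\{1+o(1)\},\\
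\varepsilon_n(x,\tau)=O(\varepsilon_n(x,t)),\qquad B_n(x,\tau)=B_n(x,t)+o(\varepsilon_n(x,t)).
\end{gather*}
\item[(D.3)] With $r_n(x)=\varepsilon_n(x,t)+h_n^2|\tx|^2$, we have $\int|z|r_n\dd Q_n=O(1)$ and $\int_{\cX_n^c}|z|r_n\dd Q_n\to0$.
\end{itemize}

Each added condition corresponds to a step in the proof of MY. Condition (D.1) is assumed there, and it is automatic when $K\ge0$. Condition (D.2) is the local uniformity that allows $\tau$ to be replaced by $t$ inside an integral. The $\varepsilon_n$ part of (D.3) is a version of (C.5) with absolute values, which allows the remainder in (\ref{hall}) to be discarded. The other part limits the bandwidth, and for bounded $X$ it holds whenever $n_0h_n^4=O(1)$. In its place, the proof in MY assumes that the standardized smoothing bias tends to zero. We do not claim that (D.1)--(D.3) are the weakest possible.

\subsection{Asymptotic normality}

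Let $\nu=\int K(u)^2\dd u$ and $\kappa=\int uu^\top K(u)\dd u$, and let $\Delta$ be the $(p+1)\times q$ Jacobian matrix of $\theta$ at $t$. Put $\lambda^{(1)}(x)=\Delta^\top\tx\tx^\top\Delta$, and let $\lambda^{(2)}(x)$ be the Hessian matrix of $\tau\mapsto\tx^\top\theta(\tau)$ at $t$. The bias terms of MY are
\[
\Lam{l}=\frac12A_n^{-1/2}\int z\,\mathrm{tr}\{\lambda^{(l)}(x)H_n\kappa H_n\}\dd Q_n,\qquad l=1,2,
\]
and their Theorem 3 asserts that
\begin{equation}
A_n^{1/2}\bigl\{\widehat\theta(t)-\theta(t)-\Lam1-\Lam2\bigr\}\xrightarrow{D}\mathrm{N}(b,\nu\Id).\label{MY}
\end{equation}
One more term is needed. Let $\cE_n=\{X\in\cX_n,T\in W_n,Y>\omega_n\}$ and $w=K(U)I(\cE_n)$, and define
\begin{equation}
\Lam0=E[w\tX\tX^\top]^{-1}E[w\tX\tX^\top\Delta(T-t)].\label{L0}
\end{equation}
The inverse exists for large $n$ by (\ref{A7}) below.

We expand around $\theta_n=\theta(t)+v_n$, where $v_n=o(h_n)$ is any nonrandom sequence. Put
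\[
V=e^{\tX^\top\theta_n}\log(Y/\omega_n),\qquad \mu_n=nE[wZ(1-V)],\qquad J_n=nE[wZZ^\top].
\]
The first theorem reduces the problem to the nonrandom vector $\mu_n$, and the second evaluates it.

\begin{theorem}\label{thm1}
Assume (C.1)--(C.4), (D.1) and (D.2), and let $m_n$ be a bounded nonrandom sequence. Then $A_n^{1/2}\{\widehat\theta(t)-\theta_n\}-m_n\xrightarrow{D}\mathrm{N}(0,\nu\Id)$ if and only if $\mu_n-m_n\to0$.
\end{theorem}

\begin{theorem}\label{thm2}
Assume (C.1)--(C.5) and (D.1)--(D.3). Then $J_n\to\Id$, the vectors $A_n^{1/2}\Lam1$ and $A_n^{1/2}\Lam2$ are bounded, and
\[
\mu_n=b+J_nA_n^{1/2}(\Lam0-v_n)+A_n^{1/2}(\Lam2-\Lam1)+o(1).
\]
\end{theorem}

Choosing $v_n=\Lam0$ or $v_n=0$ gives the main result.

\begin{theorem}\label{thm3}
Assume (C.1)--(C.5) and (D.1)--(D.3).
\begin{itemize}
\item[(i)] If $\Lam0=o(h_n)$ or $A_n^{1/2}\Lam0=O(1)$, then
\begin{equation}
A_n^{1/2}\bigl\{\widehat\theta(t)-\theta(t)-\Lam0+\Lam1-\Lam2\bigr\}\xrightarrow{D}\mathrm{N}(b,\nu\Id).\label{main}
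\end{equation}
\item[(ii)] The statement (\ref{MY}) holds if and only if $A_n^{1/2}(\Lam0-2\Lam1)\to0$.
\end{itemize}
\end{theorem}

Whenever (\ref{MY}) is true, (ii) shows that $A_n^{1/2}\Lam0$ is bounded, so (i) applies and the two statements agree. For bounded covariates, the proviso in (i) is automatic under the smoothness assumptions of Proposition \ref{prop1}.

The term $\Lam0$ is the design bias familiar from Nadaraya--Watson regression (Fan 1992). Here the design density is $\pi_n$, which contains the factor $\omega_n^{-1/\gamma}$. The exceedances therefore lean toward the side of the window with the heavier tail, and $\Lam0$ can be of order $h_n^2\log\omega_n$. Display (A.1) of MY freezes the density at $t$ while it multiplies a term of first order in $H_n$. This step loses $\Lam0$ and reverses the sign of $\Lam1$.

Several ingredients of our proof are known. Moment formulas like those in Step \ref{s1} appear in Wang and Tsai (2009), Goegebeur et al.\ (2014) and MY. Step \ref{s2} is a direct proof, for kernel weights, of the classical link between a weak law for squares and the Lindeberg condition, which goes back to Raikov (see Gnedenko and Kolmogorov 1954). The exponential bound on the Hessian in Step \ref{s3} is of the kind used by Bach (2010). Step \ref{s4} is the inverse function argument for likelihood equations (Foutz 1977). The shift to $\theta_n$ is in the spirit of the pseudo-true centering of Peng et al.\ (2026).

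\section{Examples}\label{sec4}

\subsection{Checking the conditions}

\begin{proposition}\label{prop1}
Assume (C.1), (C.2), (C.4), (C.5) and $n_0h_n^4=O(1)$. Suppose that, for $\tau$ in a neighborhood of $t$, the density $f_{X,T}(\cdot,\tau)$ is positive exactly on a fixed bounded set $\cX$. Suppose also that, for such $\tau$ and $x\in\cX$, the functions $\log c_0$, $c_1$ and $\log\beta$ are bounded, and that they and $\log f_{X,T}$ are Lipschitz in $\tau$, uniformly in $x$. Then (D.2) holds with $\cX_n=\cX$, condition (D.3) reduces to $\int|z|\varepsilon_n(x,t)\dd Q_n=O(1)$, and $\Lam0=o(h_n)$.
\end{proposition}

The simulation models of MY satisfy these support and smoothness assumptions.

Condition (D.2) also admits unbounded covariates. Let $X$ be standard normal and independent of $T$, let $f_T$ be continuous, let $c_0$, $c_1$ and $\beta$ be constant, and suppose that $h_n(\log n)^2\to0$. Then we may take
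\[
\cX_n=\{x:|x|\le\log n,\ \omega_n^{-1/\gamma(x,t)}\ge n^{-3}\}.
\]
Indeed, $nP(|X|>\log n)\to0$, and $\gamma(x,t)/\gamma(x,\tau)=1+O(h_n\log n)$ when $|x|\le\log n$ and $\tau\in W_n$. For such $x$, the factor $\omega_n^{-1/\gamma(x,\tau)}$ equals $\omega_n^{-1/\gamma(x,t)}\{1+o(1)\}$ on $\cX_n$ and is $O(n^{-2})$ off $\cX_n$.

\subsection{Counterexamples to the original statement}

In both examples, $q=1$, $T$ is standard normal and $K$ is the Epanechnikov kernel. The density is smooth in $\tau$. Moreover, $\pi_n(x,\tau)/\pi_n(x,t)\to1$ uniformly on each window, so (C.3) follows from Chebyshev's inequality once $n_0\to\infty$.

The first example shows that the centering must be changed. Let $p=0$, $\omega_n=n^{2/9}$, $h_n=n^{-1/9}$ and, for $y\ge1$,
\[
1-F(y\mid\tau)=\tfrac12y^{-(2+\sin\tau)}\bigl(1+y^{-\beta(\tau)}\bigr),\qquad \beta(\tau)=1-\tfrac12\sin\tau.
\]
At every $t$ we have $n_0\sim f_T(t)\omega_n^{2\beta(t)}/2$, and (C.5) holds with $b=\{f_T(t)/2\}^{1/2}\gamma\beta/(1+\gamma\beta)$. The remainder in (C.4) is zero. Thus all the conditions of MY hold at every $t\in\mathbb{R}$.

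Now take $t=0$. Then $n_0h_n^4\to f_T(0)/2$, and (D.1)--(D.3) hold. Since $\theta'(0)=1/2$ and $\theta''(0)=-1/4$, we have $\Lam1+\Lam2=0$, so even the extra assumption in the proof of MY is satisfied. However, $\pi_n(\tau)/\pi_n(0)=1-\tau\log\omega_n+o(h_n\log\omega_n)$ on $W_n$, which gives
\[
\Lam0\sim-\tfrac12\kappa h_n^2\log\omega_n=o(h_n).
\]
By Theorem \ref{thm3}(i), $\sqrt{n_0}\{\widehat\theta(0)-\theta(0)\}\to-\infty$ in probability, contrary to (\ref{MY}).

The second example shows that (C.1)--(C.5) are insufficient even when there is no smoothing bias. Let $X$ be uniform on $(-1,1)$ and independent of $T$, let $\gamma\equiv1$, and let $\omega_n=h_n^{-1}=n^{1/4}$. For $y\ge1$, put $\cL(y)=(1+y^{-1})/2$ if $x>0$ and $\cL(y)=(1+y^{-1/2})/2$ if $x\le0$. In the latter case, (\ref{hall}) holds with $c_1=0$ and $\beta=1/4$. With this choice, $n_0\asymp\omega_n^2$, the conditions of MY hold at every $t$, and so do (D.1) and (D.2). All three $\Lam{l}$ vanish. For $v_n=0$ and $x\le0$, the mean of $1-V$ given an exceedance is asymptotic to $\omega_n^{-1/2}/3$, so $|\mu_n|\asymp\omega_n^{1/2}$. By Theorem \ref{thm1}, both (\ref{MY}) and (\ref{main}) fail. Hence (D.3) cannot be omitted.

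\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Below, $c$ and $C$ are positive constants, ``uniformly'' refers to $(x,\tau)\in\cX_n\times W_n$, and $E_*$ denotes expectation given $(X,T)=(x,\tau)$ and $Y>\omega_n$. By (D.2), with probability tending to one the weights $I(Y_i>\omega_n)K(U_i)$ in (\ref{obj}) and (C.3) equal $w_i$ for all $i$, so we work with the $w_i$. The substitution $\tau=t-H_nu$ and (D.2) give
\begin{equation}
nE[\psi(X,U)I(\cE_n)]=\int_{\cX_n}\int_S\psi(x,u)\{1+o(1)\}\dd u\dd Q_n(x)\label{A1}
\end{equation}
for every integrable $\psi$, where the $o(1)$ is uniform and does not depend on $\psi$.

\begin{proof}[Proof of Theorem \ref{thm1}]
The first two steps treat the response and the covariates, the third combines them, and the fourth solves the likelihood equation.

\begin{step}\label{s1}
Let $R=\gamma^{-1}\log(Y/\omega_n)$. By (C.4), its survival function under $E_*$ is
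\[
e^{-y}\frac{\cL(\omega_ne^{\gamma y})}{\cL(\omega_n)}
=e^{-y}\Bigl[1+\frac{\omega_n^{-\beta}}{\cL(\omega_n)}\bigl\{c_1(e^{-\gamma\beta y}-1)+o(1)\bigr\}\Bigr],
\]
where the $o(1)$ is uniform in $y\ge0$ as well. Integration against $ky^{k-1}$ yields, for each fixed integer $k\ge1$,
\begin{equation}
E_*R=1-B_n+o(\varepsilon_n),\qquad E_*R^k=k!+O(\varepsilon_n).\label{A2}
\end{equation}
We have $V=e^{-\delta}R$ with $\delta=\tx^\top\{\theta(\tau)-\theta_n\}=O(h_n|\tx|)$. Hence, by (D.2),
\begin{equation}
E_*V^k\to k!\quad\text{uniformly}.\label{A3}
\end{equation}
\end{step}

\begin{step}\label{s2}
Write $\rho=|z|^2$. We show that (C.3) implies
\begin{equation}
\int_{\cX_n^c}\rho\dd Q_n+\int_{\cX_n}\min(\rho,\rho^2)\dd Q_n\to0.\label{A4}
\end{equation}
Let $\xi=w|Z|^2$. Taking traces in (C.3) gives $\sum_i\xi_i\xrightarrow{P}p+1$. Suppose first that $K\ge0$. By bounded convergence, $(Ee^{-\xi})^n\to e^{-(p+1)}$, so $nEg(\xi)\to p+1$ for $g(y)=1-e^{-y}$. Also $\int\rho\dd Q_n=p+1$ by (\ref{iso}), and $|g(K(u)\rho)|\le C\rho$. Subtracting and using (\ref{A1}), we obtain
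\begin{equation}
\int_{\cX_n^c}\rho\dd Q_n+\int_{\cX_n}\varphi(\rho)\dd Q_n\to0,\qquad \varphi(\rho)=\rho-\int_Sg(K(u)\rho)\dd u.\label{A5}
\end{equation}
The function $\varphi$ is continuous, and it is positive on $(0,\infty)$ because $g(y)<y$ for $y>0$ and $\int K=1$. It is asymptotic to $\nu\rho^2/2$ at zero and to $\rho$ at infinity. Thus $\varphi(\rho)\ge c\min(\rho,\rho^2)$, and (\ref{A4}) follows.

If $K$ takes negative values, only the choice of $g$ changes. When characteristic functions $\chi_n$ satisfy $\chi_n(s)^n\to e^{\mathrm{i}as}$ for all $s$, one has $n\{\chi_n(s)-1\}\to\mathrm{i}as$ (Feller 1971, Section XVII.1, Theorem 1). Hence $nE(e^{\mathrm{i}\xi}-1)\to\mathrm{i}(p+1)$, and (\ref{A5}) holds with $g(y)=\sin y-M(1-\cos y)$ for any $M>0$. For $\rho\ge2\,\mathrm{vol}(S)$ we then have $\varphi(\rho)\ge\rho/2$. For smaller $\rho$ we have $\rho-\int\sin(K\rho)\ge-C\rho^2$ and $\int\{1-\cos(K\rho)\}\ge c\rho^2$, the latter because the continuous function $K$ takes arbitrarily small nonzero values. A large $M$ therefore gives the same lower bound for $\varphi$.
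\end{step}

\begin{step}\label{s3}
Put $\eta=|Z|(1+V)I(\cE_n)$. From (\ref{iso}), (\ref{A1}), (\ref{A3}) and (\ref{A4}), we obtain the key bound
\begin{equation}
nE\eta^2=O(1),\qquad nE\min(\eta^2,\eta^4)\to0,\label{A6}
\end{equation}
together with the limits
\begin{equation}
J_n\to\Id,\qquad nE[wZZ^\top V]\to\Id,\qquad nE[w^2ZZ^\top(1-V)^2]\to\nu\Id.\label{A7}
\end{equation}
The gradient of $s\mapsto L_n(\theta_n+A_n^{-1/2}s)$ is
\[
G(s)=\sum_{i=1}^nw_iZ_i\bigl(V_ie^{Z_i^\top s}-1\bigr).
\]
The summands of $-G(0)$ are bounded by $C\eta_i$ and have mean $\mu_n/n$. Since $E_*(1-V)\to0$ uniformly, $|\mu_n|^2/n\le o(1)\,nE\eta^2\to0$, so the effect of centering them is negligible. Thus (\ref{A7}) gives the limiting covariance, (\ref{A6}) gives the Lindeberg condition, and
\begin{equation}
-G(0)-\mu_n\xrightarrow{D}\mathrm{N}(0,\nu\Id).\label{A8}
\end{equation}
The summands of $G'(0)$ are bounded by $C\eta_i^2$. By (\ref{A6}), the part of this sum with $\eta_i\le1$ has variance tending to zero, and the part with $\eta_i>1$ tends to zero in $L^1$. Hence $G'(0)\xrightarrow{P}\Id$ by (\ref{A7}). Finally, (\ref{A6}) gives $\max_i\eta_i\xrightarrow{P}0$ and $\sum_i\eta_i^2=O_P(1)$. For every fixed $M$, it follows that
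\begin{equation}
\sup_{|s|\le M}|G'(s)-\Id|\le|G'(0)-\Id|+C\bigl(e^{M\max_i\eta_i}-1\bigr)\sum_{i=1}^n\eta_i^2\xrightarrow{P}0.\label{A9}
\end{equation}
\end{step}

\begin{step}\label{s4}
Let $\widehat s=A_n^{1/2}\{\widehat\theta(t)-\theta_n\}$. Suppose that $\mu_n-m_n\to0$. Then $G(0)=O_P(1)$ by (\ref{A8}). When $|G(0)|\le M/2$ and the supremum in (\ref{A9}) is at most $1/2$, the map $s\mapsto s-G(s)$ is a contraction of the ball $\{|s|\le M\}$ into itself. At its fixed point, $G$ vanishes and $G'$ is positive definite, so this point is the unique minimizer whenever $L_n$ is convex. By (D.1), $\widehat s$ exists with probability tending to one and is $O_P(1)$.

If instead $\widehat s-m_n$ converges in distribution, then $\widehat s=O_P(1)$ is immediate. In either case, $G(\widehat s)=0$ and (\ref{A9}) give $\widehat s=-G(0)+o_P(1)$. By (\ref{A8}), $\widehat s-\mu_n\xrightarrow{D}\mathrm{N}(0,\nu\Id)$, and both implications follow.\qedhere
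\end{step}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
The limit of $J_n$ is in (\ref{A7}), and $A_n^{1/2}\Lam{l}=O(1)$ for $l=1,2$ by (D.3). Put $a=\tau-t=-H_nu$. Since $v_n=o(h_n)$, Taylor's formula gives, uniformly,
\[
\delta=\tx^\top(\Delta a-v_n)+\tfrac12a^\top\lambda^{(2)}a+o(r_n),\qquad \delta^2=a^\top\lambda^{(1)}a+o(r_n),\qquad \delta^3=o(r_n).
\]
We substitute these and (\ref{A2}) into $E_*(1-V)=1-e^{-\delta}E_*R$. By (D.2),
\[
E_*(1-V)=\tx^\top(\Delta a-v_n)+B_n(x,t)+\tfrac12a^\top(\lambda^{(2)}-\lambda^{(1)})a+o(r_n).
\]
Multiply by $nwZ$ and take expectations. By (\ref{L0}), the first term contributes exactly $J_nA_n^{1/2}(\Lam0-v_n)$. The other terms are $O(r_n)$, so (D.3) lets us evaluate them by (\ref{A1}) without the factor $1+o(1)$ and without the restriction to $\cX_n$, at a cost of $o(1)$. The remainder contributes $o(1)$, and $B_n(x,t)$ contributes $b+o(1)$ by (C.5). Since $\int a^\top\lambda^{(l)}a\,K(u)\dd u=\mathrm{tr}(\lambda^{(l)}H_n\kappa H_n)$, the quadratic term contributes $A_n^{1/2}(\Lam2-\Lam1)+o(1)$.
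\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
For (i), take $v_n=\Lam0$ if $\Lam0=o(h_n)$, and $v_n=0$ otherwise. By Theorem \ref{thm2}, the sequence $m_n=b+A_n^{1/2}(\Lam0-v_n-\Lam1+\Lam2)$ is bounded and $\mu_n-m_n\to0$. Theorem \ref{thm1} gives (\ref{main}).

For (ii), take $v_n=0$ and $m_n=b+A_n^{1/2}(\Lam1+\Lam2)$. Theorem \ref{thm2} gives $\mu_n-m_n=J_nA_n^{1/2}(\Lam0-2\Lam1)+o(1)$, and Theorem \ref{thm1} applies again.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop1}]
Let $\beta_0>0$ be a lower bound for $\beta$. By (C.4), $\cL(\omega_n)=c_0+O(\omega_n^{-\beta_0})$ and $\varepsilon_n\asymp\omega_n^{-\beta}$ uniformly. By (\ref{iso}) and the Cauchy--Schwarz inequality, $\int|z|\dd Q_n\le C\sqrt{n_0}$, which proves the claim about (D.3). Because $b\ne0$, the same bound and (C.5) give $\sqrt{n_0}\,\omega_n^{-\beta_0}\ge c$. Therefore $h_n=O(n_0^{-1/4})=O(\omega_n^{-\beta_0/2})$, and
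\[
\frac{\pi_n(x,\tau)}{\pi_n(x,t)}-1=O(h_n\log\omega_n+\omega_n^{-\beta_0})=O(\omega_n^{-\beta_0/3}).
\]
Likewise $\omega_n^{\beta(x,t)-\beta(x,\tau)}\to1$ uniformly, and (D.2) follows.

Now (\ref{A1}) gives $J_n\to\Id$. The last display and $\int uK(u)\dd u=0$ yield
\[
J_nA_n^{1/2}\Lam0=nE[wZ\tX^\top\Delta(T-t)]=O(\sqrt{n_0}\,h_n\omega_n^{-\beta_0/3}).
\]
Let $\alpha_*$ be the essential infimum of $1/\gamma(X,t)$ given $T=t$. Then $P(Y>\omega_n\mid T=t)\le C\omega_n^{-\alpha_*}$, so, in the order of symmetric matrices,
\[
\Sigma_n\ge c\,\omega_n^{-\beta_0/3}E\bigl[\tX\tX^\top I\{1/\gamma(X,t)<\alpha_*+\beta_0/3\}\mid T=t\bigr]
\]
(compare display (2.7) of Yang 2026). The last expectation is a fixed matrix, and it is positive definite because $X$ has a conditional density. Hence $\Lam0=O(h_n\omega_n^{-\beta_0/6})=o(h_n)$.
\end{proof}

\end{document}
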